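# A sharp threshold for the stagnation of BDDC-preconditioned GMRES in fully implicit discretizations of the Bidomain model with conductivity jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the field-of-values theory of monolithic Newton–Krylov–BDDC solvers for the Bidomain model can be extended. We consider cubic subdomains with vertex and edge constraints, $\rho$- or deluxe scaling, bounded anisotropy, arbitrary conductivity jumps between subdomains, a linear gating equation, and GMRES in the interface energy norm. Let $\kappa$, assumed below a fixed constant, bound the time step times the derivatives of the ionic model. For each scaling we give an explicit number $\Theta$ such that the field of values lies in the right half-plane when $\kappa^2\Theta$ is small. Unlike the known condition, this one holds on all sufficiently fine meshes. It is sharp up to a constant in the worst case. When $\kappa^2\Theta$ is large, we construct problems on which GMRES makes no progress at all for a number of steps of order $\kappa\sqrt\Theta$, up to one logarithm, so that restarted GMRES never converges. With $\rho$-scaling, jumps by a factor of two suffice. Conversely, for every $\eta>0$ and $\kappa$ small enough, a restart length of order $(1+\kappa^2\Theta)^{1/2+\eta}$ guarantees convergence.

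## 1 Introduction

Implicit simulations of the electrical activity of the heart require the solution of many large linear systems. If the potentials and the gating variables are advanced together, these systems are non-symmetric, and they are usually solved by a preconditioned and restarted GMRES iteration. In diseased tissue the conductivities are also discontinuous, as in the ischemia tests of [1]. It is therefore useful to know when such an iteration is guaranteed to converge.

Huynh [8] analyzed Balancing Domain Decomposition by Constraints (BDDC) preconditioners [4] for the monolithic Bidomain Jacobian, with $\rho$-scaling and with deluxe scaling [5]. The analysis follows Tu and Li [14] and rests on the estimate of Eisenstat, Elman and Schultz [6], which requires the preconditioned operator to have a positive definite symmetric part. In [8, Theorem 5.1] this is expressed by the positivity of
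$$
c_0=1-K^4\,\frac{H^2}{h}\,\max\frac{\sigma_M^{1/2}}{\tau^{1/2}\sigma_m}\,\Phi^\star(\Phi^\star-1)^{1/2}.
$$
Here $H$, $h$, $\tau$ are the subdomain size, the mesh size and the time step, $\sigma_m$ and $\sigma_M$ are extreme conductivities, $K$ is of order $\tau$, and $\Phi^\star$ bounds the averaging operator. Since $c_0\to-\infty$ as $h\to0$, the estimate gives no information on fine meshes. This leaves open whether any restriction of this kind is needed.

The main contribution of this paper is to show that a restriction is needed, and to find its sharp form. Let $\ell$ be the smaller of $H$ and the diffusion length $(\tau\sigma_{\min})^{1/2}$, and put
$$
d=\max\{h,\ell\},\qquad L=1+\log\frac Hh,\qquad \Lambda=1+\log\frac dh .
$$
Define
$$
\Psi=\frac{HdL}{\ell^2}\ \ (\rho\text{-scaling}),\qquad
\Psi=\frac{H\Lambda}{d}\ \ (\text{deluxe scaling}),\qquad
\Theta=\frac hd\,\Psi .\tag{1}
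$$
Let $\kappa$ bound $\tau$ times the ionic derivatives. We assume cubic subdomains, bounded anisotropy, a linear gating equation and $\kappa\le\kappa_0$. We use the primal space and the GMRES norm of [8]. We prove the following.

- The field of values has real part at least $1-C\kappa^2(\Theta+\sqrt\Theta)$, for arbitrary jumps. This bound tends to $1$ as $h\to0$.
- If $\kappa^2\Theta$ exceeds a constant, there are conductivities and an ionic model for which the field of values contains the origin. On a long slab, the residual can remain *exactly unchanged* for $m$ steps whenever $m\le c\kappa\sqrt\Theta/(1+\kappa L)$.
- For every $\eta>0$ and $\kappa\le\kappa_\eta$, restarted GMRES converges if the restart length is at least $C_\eta(1+\kappa^2\Theta)^{1/2+\eta}$.

For example, if $\ell\le h$ and $\kappa$ is fixed, GMRES with BDDC deluxe can stagnate for a number of steps of order $\sqrt{H/h}/\log(H/h)$.

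Dual-primal methods for the symmetric Bidomain systems that come from semi-implicit and decoupled schemes were studied in [16, 9]. In those cases the preconditioned operator is self-adjoint and positive in the energy product, so stagnation cannot occur. For non-symmetric problems, the BDDC estimates of [14] and the recent ones of [15] hold for sufficiently small subdomains. These are sufficient conditions, and we know of no earlier example showing such a condition to be necessary for the Bidomain system. Stagnation of GMRES for general matrices is studied in [7, 17]. Our Lemma 5.4 starts from the description of stagnation in an eigenvector basis used in [17]. The idea of excluding stagnation by a polynomial in the operator with definite symmetric part is due to Grcar and to Simoncini and Szyld; see [12].

Sections 2 and 3 present the model and its discretization, and Section 4 the preconditioner. The results are stated and proved in Section 5.

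## 2 The cardiac electrical model

We normalize $\chi C_m=1$. The intra- and extracellular potentials $u_i,u_e$, the transmembrane potential $v=u_i-u_e$ and the gating variable $w$ satisfy
$$
\begin{aligned}
\partial_tv-\operatorname{div}(D_i\nabla u_i)+I_{\rm ion}(v,w)&=I^i_{\rm app},\\
-\partial_tv-\operatorname{div}(D_e\nabla u_e)-I_{\rm ion}(v,w)&=I^e_{\rm app},\\
\partial_tw-R(v,w)&=0
\end{aligned}
$$
in an insulated domain $\Omega$. The function $R$ is assumed linear. This covers the Rogers–McCulloch model [11] used in [8],
$$
I_{\rm ion}=Gv\Big(1-\frac v{v_{th}}\Big)\Big(1-\frac v{v_p}\Big)+\eta_1vw,\qquad R=\eta_2\Big(\frac v{v_p}-w\Big).
$$
At its resting state $v=w=0$ we have $\partial_wI_{\rm ion}=0$ and $\partial_vR\ne0$. Our examples are built at such a state.

## 3 Space discretization and implicit time scheme

As in [8], we use $Q_1$ elements with the consistent mass matrix, ionic current interpolation, the Backward Euler scheme and Newton's method. Write $U=(u_i,u_e,w)$, and let $I_h$ be the nodal interpolant. On a subdomain $\Omega_j$ the Jacobian has the bilinear form
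$$
\begin{aligned}
a_j(U,U')={}&\tau(D_i\nabla u_i,\nabla u_i')+\tau(D_e\nabla u_e,\nabla u_e')+(v,v')+(w,w')\\
&+(I_h(f_1v+f_2w),v')+(f_3v+f_4w,w').
\end{aligned}
$$
Here $f_1=\tau\partial_vI_{\rm ion}$ and $f_2=\tau\partial_wI_{\rm ion}$ are evaluated nodewise at the Newton iterate, while $f_3=-\tau\partial_vR$ and $f_4=-\tau\partial_wR$ are constants. We put $b=-f_3/(1+f_4)$ and make three assumptions.

**(A1)** $\Omega$ is a box made of $N_1\times N_2\times N_3$ cubes $\Omega_j$ of side $H$, with $N_1,N_2\ge2$. The mesh is uniform and $H/h\ge8$.

**(A2)** On $\Omega_j$ the eigenvalues of the symmetric tensor $D_\star(x)$, $\star=i,e$, lie in $[\sigma_\star^{(j)}/A_0,\sigma_\star^{(j)}]$. The numbers $\alpha_j=\tau\sigma_i^{(j)}$ and $\beta_j=\tau\sigma_e^{(j)}$ are at least $\ell^2$, where $0<\ell\le H$.

**(A3)** $|f_1|,\dots,|f_4|\le\kappa$ at all nodes, where $0<\kappa\le\kappa_0$ and $\kappa_0$ is a sufficiently small constant.

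The fibers may rotate, and the Newton iterate need not be smooth. The constants $c$, $C$, $\kappa_0$, and those implied by $\lesssim$ and $\simeq$, depend only on $A_0$.

Let $\|\cdot\|$ and $|\cdot|_1$ be the $L^2$ norm and the $H^1$ seminorm on $\Omega_j$. Since $\|I_h(fz)\|\lesssim\max|f|\,\|z\|$, the form $a_j$ is uniformly continuous and coercive with respect to the energy
$$
Q_j(U)=\alpha_j|u_i|_1^2+\beta_j|u_e|_1^2+\|v\|^2+\|w\|^2 .
$$
Set $t_j=\min\{\alpha_j,\beta_j\}$ and $d_j=\min\{H,\max\{h,\sqrt{t_j}\}\}$, so that $d_j\ge d$. The inverse inequality gives
$$
d_j^2|v|_1^2+\|v\|^2\lesssim Q_j(U).\tag{2}
$$

## 4 Dual-primal iterative substructuring methods

### 4.1 Interface spaces

The interface $\Gamma$ consists of the nodes shared by at least two subdomains. Grouping them by the subdomains that share them gives faces $\mathcal F$, edges $\mathcal E$ and vertices. By (A1), every face borders an edge.

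Let $\widehat W_\Gamma$ be the space of continuous interface functions. Let $\widetilde W_\Gamma$ be the space of families $(U^j)$ of local traces whose vertex values and edge means agree. We denote the common edge means by $\mu_i(\mathcal E)$, $\mu_e(\mathcal E)$, $\mu_w(\mathcal E)$, and put $\mu_v=\mu_i-\mu_e$.

Let $\mathcal HU$ be the extension of a local trace for which $a_j(\mathcal HU,\phi)=0$ whenever $\phi$ vanishes on $\Gamma$. The local Schur form is $S_j(U,U')=a_j(\mathcal HU,\mathcal HU')$. By continuity and coercivity, $|U|_j^2:=S_j(U,U)$ is equivalent both to $Q_j(\mathcal HU)$ and to the least energy $Q_j$ of an extension of $U$.

We split $S=\sum_jS_j$ into its symmetric and skew-symmetric parts,
$$
S(U,U')=\langle U,U'\rangle_B+\langle U,U'\rangle_Z .
$$
The constant $(1,1,0)$ is annihilated by $S$ on both sides, and all spaces are taken modulo its multiples. Then $|U|_B^2=\sum_j|U^j|_j^2$ defines a norm. Up to a constant factor, it is the $B_\Gamma$-norm of [8].

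### 4.2 Scalings and preconditioner

The averaging operator $E_D:\widetilde W_\Gamma\to\widehat W_\Gamma$, $U\mapsto\bar U$, acts separately on each face or edge $\mathcal G$. The sums below run over the subdomains sharing $\mathcal G$.

The *$\rho$-scaling* averages $u_i$ with weights $\alpha_j/\sum_k\alpha_k$, averages $u_e$ with weights $\beta_j/\sum_k\beta_k$, and averages $w$ with equal weights.

The *deluxe scaling* defines $\bar U$ on $\mathcal G$ by
$$
\sum_jS_j\big((\bar U-U^j)|_{\mathcal G},\phi\big)=0,\tag{3}
$$
where functions on $\mathcal G$ are extended by zero to the rest of $\Gamma$. On a face, $\phi$ is arbitrary. On an edge only the dual part is averaged: $\phi$ has zero means, and $\bar U$ keeps the means of the $U^j$.

In both cases $E_D$ is a projection that preserves the primal values. The BDDC-preconditioned operator $T$ on $\widehat W_\Gamma$ is given by
$$
TU=E_D\widetilde U,\qquad \widetilde U\in\widetilde W_\Gamma,\qquad S(\widetilde U,Y)=S(U,E_DY)\quad\forall\,Y\in\widetilde W_\Gamma.\tag{4}
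$$
Taking $Y=\widetilde U$ and then $Y=U$ shows that $T$ is injective.

The $m$-th GMRES residual $r_m$ minimizes $|q(T)r_0|_B$ over polynomials of degree at most $m$ with $q(0)=1$. We write GMRES($m$) for the method restarted every $m$ steps. Every $r_0\in\widehat W_\Gamma$ is the initial residual for some right-hand side.

### 4.3 Technical tools

For nodal values $g$, put $\|g\|_{\mathcal E}^2=h\sum_{x\in\mathcal E}g(x)^2$. Put $\|g\|_\Sigma^2=h^2\sum_{x\in\Sigma}g(x)^2$ if $\Sigma$ is a face, a mesh plane of $\Omega_j$, or $\Gamma$. Let $[g]_{\mathcal F}$ be the least $H^1$ seminorm of a finite element function on an adjacent cube that equals $g$ on $\mathcal F$ and vanishes at all other boundary nodes. By reflection, it is the same for both adjacent cubes.

**Lemma 4.1.** *Let $z$ be a scalar finite element function on $\Omega_j$, let $\mu$ be its mean on one edge of $\Omega_j$, and let $h\le\delta\le H$. For every mesh plane $\Sigma$, edge $\mathcal E$ and face $\mathcal F$ of $\Omega_j$,*
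$$
\delta\|z\|_\Sigma^2\lesssim\delta^2|z|_1^2+\|z\|^2,\qquad
\delta^2\|z\|_{\mathcal E}^2\lesssim\Big(1+\log\frac\delta h\Big)\big(\delta^2|z|_1^2+\|z\|^2\big),\tag{5}
$$
$$
\|z-\mu\|_{\mathcal E}^2\lesssim L|z|_1^2,\qquad
\|z-\mu\|_{\mathcal F}^2\lesssim HL|z|_1^2,\qquad
[z-\mu]_{\mathcal F}^2\lesssim L^2|z|_1^2 .\tag{6}
$$

*Proof.* Let $\|z\|_1^2=|z|_1^2+H^{-2}\|z\|^2$. The trace inequality and the edge and face lemmas of [13, Section 4.6] state that
$$
\|z\|_\Sigma^2\lesssim H\|z\|_1^2,\qquad \|z\|^2_{\mathcal E}\lesssim L\|z\|_1^2,\qquad [z]^2_{\mathcal F}\lesssim L^2\|z\|_1^2,\qquad [1]^2_{\mathcal F}\lesssim HL .
$$
Values at nodes of $\mathcal F$ lying on $\partial\Omega$ are extended by zero and estimated with the edge inequality.

Applying the first two bounds on cubes of side comparable to $\delta$, with bounded overlap, gives (5). If $\bar z$ is the mean over $\Omega_j$, the edge bound and Poincaré's inequality give $H|\mu-\bar z|^2\lesssim L|z|_1^2$. Then (6) follows by writing $z-\mu=(z-\bar z)+(\bar z-\mu)$, as in [10]. ∎

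By (2), (5) and the equivalence of the $L^2$ norm with its nodal version, every local trace satisfies
$$
d_j\|v\|_{\mathcal F}^2+h\|w\|_{\mathcal F}^2+h^2\|v\|_{\mathcal E}^2+h^2\|w\|_{\mathcal E}^2\lesssim|U|_j^2 .\tag{7}
$$

**Lemma 4.2.** *Let $g=(g_i,g_e,g_w)$ be supported on a face or on an edge, and let $g_v=g_i-g_e$. Then, respectively,*
$$
\begin{aligned}
|g|_j^2&\lesssim\alpha_j[g_i]_{\mathcal F}^2+\beta_j[g_e]_{\mathcal F}^2+d_j\|g_v\|_{\mathcal F}^2+h\|g_w\|_{\mathcal F}^2,\\
|g|_j^2&\lesssim\alpha_j\|g_i\|_{\mathcal E}^2+\beta_j\|g_e\|_{\mathcal E}^2+h^2\|g_v\|_{\mathcal E}^2+h^2\|g_w\|_{\mathcal E}^2 .
\end{aligned}
$$

*Proof.* For an edge, extend all components by zero. For a face, extend $g_w$ by zero, and assume by symmetry that $t_j=\beta_j$. Let $y_i$ and $y$ attain $[g_i]_{\mathcal F}$ and $[g_v]_{\mathcal F}$. We extend the potentials by $(y_i,y_i-y')$, with $y'$ chosen as follows.

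If $t_j>H^2$, take $y'=y$. Friedrichs' inequality gives $\|y\|^2\lesssim t_j[g_v]_{\mathcal F}^2$.

If $t_j\le H^2$, take $y'=I_h\big((1-\operatorname{dist}(\cdot,\Sigma)/d_j)_+\,y\big)$, where $\Sigma$ is the plane of $\mathcal F$. The squared $L^2$ norm of $y$ in the layer of width $d_j$ is at most $C(d_j\|g_v\|_{\mathcal F}^2+d_j^2[g_v]_{\mathcal F}^2)$. Moreover $t_j\le d_j^2\le t_j+h^2$, and $h^2[g_v]_{\mathcal F}^2\lesssim h\|g_v\|_{\mathcal F}^2$ by zero extension.

In both cases $t_j|y'|_1^2+\|y'\|^2\lesssim t_j[g_v]_{\mathcal F}^2+d_j\|g_v\|_{\mathcal F}^2$. Finally, $t_j[g_v]_{\mathcal F}^2\le2\alpha_j[g_i]_{\mathcal F}^2+2\beta_j[g_e]_{\mathcal F}^2$. ∎

## 5 Convergence rate estimate and stagnation threshold

The threshold comes from combining two estimates. The first concerns the averaging operator.

**Lemma 5.1.** *Under (A1)–(A3), $|E_DU|_B^2\lesssim(L^2+\Psi)|U|_B^2$ for all $U\in\widetilde W_\Gamma$. If $t_j=\ell^2$ for all $j$, then also*
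$$
|E_DU|_B^2\lesssim L^2|U|_B^2+d\,\|\bar u_i-\bar u_e\|_\Gamma^2\qquad(\rho\text{-scaling}),\tag{8}
$$
$$
|E_DU|_B^2\lesssim L^2|U|_B^2+dH^2\sum_{\mathcal E}\mu_v(\mathcal E)^2\qquad(\text{deluxe scaling}).\tag{9}
$$

*Proof.* It suffices to estimate $g^j=(\bar U-U^j)|_{\mathcal G}$ for each face or edge $\mathcal G$, and to sum. Let $Q=\sum_k|U^k|_k^2$, over the subdomains sharing $\mathcal G$.

*$\rho$-scaling.* We have $g^j_i=\sum_{k\ne j}\delta_k(u_i^k-u_i^j)$, with weights satisfying $\alpha_j\delta_k^2\le\min\{\alpha_j,\alpha_k\}$. Subtract a common edge mean from $u_i^k$ and $u_i^j$ and apply (6). This gives
$$
\alpha_j[g^j_i]_{\mathcal F}^2\lesssim L^2Q,\qquad \alpha_j\|g^j_i\|_{\mathcal F}^2\lesssim HLQ,\qquad \alpha_j\|g^j_i\|_{\mathcal E}^2\lesssim LQ,
$$
and likewise for $g_e^j$ with $\beta_j$. By Lemma 4.2 and (7), on faces and edges respectively,
$$
|g^j|_j^2\lesssim L^2Q+d_j\|g^j_v\|_{\mathcal F}^2,\qquad |g^j|_j^2\lesssim LQ+h^2\|g^j_v\|_{\mathcal E}^2 .
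$$
The last terms are at most $Cd_jHLQ/t_j$, and $d_j/t_j\le d/\ell^2$. This proves the first claim. Writing instead $g_v^j=\bar u_i-\bar u_e-v^j$ and using (7) proves (8).

*Deluxe scaling.* On an edge let $\mu=(\mu_i,\mu_e,\mu_w)$. On a face let $\mu=(\mu_i,\mu_e,0)$, with the means of a bordering edge $\mathcal E$. Then $\phi=\bar U-\mu$ is admissible in (3), so
$$
\sum_j|g^j|_j^2=\sum_jS_j\big(g^j,(\mu-U^j)|_{\mathcal G}\big),\qquad\text{hence}\qquad
\sum_j|g^j|_j^2\lesssim\sum_j\big|(\mu-U^j)|_{\mathcal G}\big|_j^2 .
$$
By Lemma 4.2, (6) and (7), the $j$-th term on the right is at most $CL|U^j|_j^2$ on an edge, and at most $C(L^2|U^j|_j^2+d_jH^2\mu_v^2)$ on a face. This proves (9). By (5) and (2),
$$
d_jH^2\mu_v^2\lesssim d_jH\|v^j\|_{\mathcal E}^2\lesssim\frac H{d_j}\Big(1+\log\frac{d_j}h\Big)|U^j|_j^2\le\Psi|U^j|_j^2,
$$
since $(1+\log(\delta/h))/\delta$ decreases for $\delta\ge h$. ∎

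The second estimate shows that static condensation removes most of the non-symmetry. Apart from a small interpolation error, what remains lies in a layer of width $h$ around the interface.

**Lemma 5.2.** *Under (A1)–(A3), $|\langle U,U'\rangle_Z|\lesssim\kappa\sqrt{h/d}\;|U|_B|U'|_B$ for all $U,U'\in\widetilde W_\Gamma$.*

*Proof.* We work on one subdomain with the extensions $\mathcal HU$ and $\mathcal HU'$, normalized to have $Q_j\le1$. By the third equation, $\omega=w-bv$ is $L^2$-orthogonal to all finite element functions vanishing on $\Gamma$, and so is $\omega'=w'-bv'$. Up to symmetric terms, $a_j$ equals
$$
(I_h(fv),v')+(I_h(f_2\omega),v')+f_3(v,\omega'),\qquad f=f_1+bf_2 .\tag{10}
$$
Let $M_{xy}$ be the entries of the local mass matrix. Twice the skew-symmetric part of the first term is
$$
\sum_{x,y}M_{xy}f_x\big(v_x(v'_y-v'_x)-v'_x(v_y-v_x)\big).
$$
Its modulus is at most $C\kappa h(\|v\|\,|v'|_1+\|v'\|\,|v|_1)\lesssim\kappa h/d$, by (2).

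For the other terms, let $\delta$ be the distance to the interface part of $\partial\Omega_j$. Then
$$
0=(\omega,I_h(\delta^2\omega))=\|I_h(\delta\omega)\|^2+\tfrac12\sum_{x,y}M_{xy}\omega_x\omega_y(\delta_x-\delta_y)^2 .
$$
Hence $\|I_h((1+\delta/h)\omega)\|\lesssim\|\omega\|\lesssim1$. Next, apply (5) and (2) on the mesh plane at distance $kh$ from each side of the cube. This gives
$$
\big\|I_h\big(v'/(1+\delta/h)\big)\big\|^2\lesssim\sum_{k\ge0}\frac{h}{d\,(1+k)^2}\lesssim\frac hd .
$$
The weight $1+\delta/h$ has comparable values at neighboring nodes. By Cauchy–Schwarz, the second term of (10) is therefore $O(\kappa\sqrt{h/d})$, and the same argument applies to the third. Summing over the subdomains completes the proof. ∎

We can now state the main results.

**Theorem 5.1.** *Assume (A1)–(A3), and use either scaling, with $\Psi$ and $\Theta$ given by (1).*

*(i) For all $U\in\widehat W_\Gamma$,*
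$$
\langle U,TU\rangle_B\ge\big(1-C\kappa^2(\Theta+\sqrt\Theta)\big)|U|_B^2,\qquad |TU|_B\le C(L^2+\Psi)|U|_B .
$$
*In particular, if $\kappa^2\Theta\le c$, then*
$$
\frac{|r_m|_B}{|r_0|_B}\le\Big(1-\frac c{(L^2+\Psi)^2}\Big)^{m/2}.
$$

*(ii) For every $\eta>0$ there are $\kappa_\eta,C_\eta>0$, depending only on $\eta$ and $A_0$, with the following property. If $\kappa\le\kappa_\eta$ and $m\ge C_\eta(1+\kappa^2\Theta)^{1/2+\eta}$, then GMRES($m$) converges for every right-hand side.*

**Theorem 5.2.** *Let $H/h\ge8$ and $0<\ell\le H$, and use either scaling. Let the Jacobian satisfy (A3) and be evaluated at a spatially constant state with $\partial_wI_{\rm ion}=0$. Put $\kappa_*=\tau|\partial_vR|$, and let $m$ be an integer with*
$$
1\le m\le c\,\min\big\{\kappa_*\sqrt\Theta,\ \sqrt\Psi/L\big\}.\tag{11}
$$
*Then there are a slab of $N\times2\times1$ subdomains, isotropic conductivities satisfying (A2), and an initial residual $r_0\ne0$ such that*
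$$
\langle r_0,T^kr_0\rangle_B=0,\qquad k=1,\dots,m .
$$
*Hence $r_m=r_0$, and GMRES($m$) never converges. For the $\rho$-scaling, all $\alpha_j,\beta_j$ lie in $[\ell^2,2\ell^2]$. For the deluxe scaling they take two values, $\ell^2$ and a constant multiple of $HdL$.*

To compare the two theorems we use the elementary inequality
$$
\Psi/L^2\gtrsim\sqrt\Theta .\tag{12}
$$
For the $\rho$-scaling it follows from $\Psi/L^2\ge H/(\ell L)$ and $L^3\lesssim H/h$. For the deluxe scaling, $L\le\Lambda(1+\log(H/d))$ gives $\Psi/L^2\gtrsim\sqrt{H/d}/\Lambda$, and $\Lambda^3\lesssim d/h$ gives $\sqrt\Theta\lesssim\sqrt{H/d}/\Lambda$.

**Corollary 5.1.** *Fix $h,H,\ell,\kappa,A_0$ and the scaling. Let $m_*$ be the least $m$ such that GMRES($m$) converges for all problems satisfying (A1)–(A3) and all right-hand sides. Then $m_*=1$ if $\kappa^2\Theta\le c$, and $m_*>1$ if $\kappa^2\Theta\ge C$. For $\kappa\le\kappa_\eta$,*
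$$
\frac{c\,\kappa\sqrt\Theta}{1+\kappa L}\ \le\ m_*\ \le\ C_\eta(1+\kappa^2\Theta)^{1/2+\eta}.
$$

*Proof.* The upper bounds follow from Theorem 5.1. For the lower bounds, apply Theorem 5.2 to a model with $\kappa_*=\kappa$. By (12), $m=1$ satisfies (11) when $\kappa^2\Theta$ is large. Since $\Psi\ge\Theta$, the minimum in (11) is at least $\kappa\sqrt\Theta/(1+\kappa L)$. ∎

### 5.1 Proof of the upper bound

Let $\Phi=C(L^2+\Psi)\ge1$ and $\varepsilon=C\kappa\sqrt{h/d}$ be the constants of Lemmas 5.1 and 5.2. We may assume $\varepsilon\le1/25$. By (12), $(h/d)L^2=\Theta L^2/\Psi\lesssim\sqrt\Theta$, so
$$
\varepsilon^2\Phi\lesssim\kappa^2(\Theta+\sqrt\Theta).\tag{13}
$$

*Proof of Theorem 5.1(i).* Let $\widetilde U$ be as in (4), and let $\Delta=\widetilde U-U$. Taking $Y=U$ in (4) gives $S(\Delta,U)=0$, so $|\langle\Delta,U\rangle_B|\le\varepsilon|\Delta|_B|U|_B$. Taking $Y=\widetilde U$ gives the identity $|\widetilde U|_B^2=S(U,TU)$ of [14]. Since $TU=U+E_D\Delta$,
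$$
\begin{aligned}
\langle U,TU\rangle_B&=|U+\Delta|_B^2-\langle U,E_D\Delta\rangle_Z\\
&\ge|U|_B^2+|\Delta|_B^2-\varepsilon(2+\sqrt\Phi)|\Delta|_B|U|_B\ \ge\ \big(1-\tfrac94\varepsilon^2\Phi\big)|U|_B^2 .
\end{aligned}
$$
The same identity gives $|\widetilde U|_B\le2\sqrt\Phi\,|U|_B$, hence $|TU|_B\le2\Phi|U|_B$. Together with (13), this proves both bounds. The residual estimate follows, as in [6], by using the polynomial $(1-t\lambda)^m$ with $t$ a small multiple of $\Phi^{-2}$. ∎

*Proof of Theorem 5.1(ii).* It suffices to find a real polynomial $p$ of degree at most $m$ with $p(0)=0$ and $\langle U,p(T)U\rangle_B>0$ for all $U\ne0$. Then $I-tp(T)$ is a strict contraction for small $t>0$, and every cycle reduces the residual by a fixed factor.

*Step 1: a shifted form.* Let $P(X,X')=S(T^{-1}X,X')$. Let $X^\sharp$ be the solution $\widetilde U$ of (4) for $U=T^{-1}X$. Then $E_DX^\sharp=X$ and
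$$
P(X,X')=S(X^\sharp,X'^\sharp)=S(X^\sharp,X').
$$
Put $|X|_P^2=P(X,X)$. These identities show that the skew-symmetric part of $P$ is bounded by $\varepsilon$ in this norm, and that $|X|_B^2/\Phi\le|X|_P^2\le4|X|_B^2$. Set
$$
\nu=\frac1{500\,\varepsilon^2}\ge1,\qquad S_\nu=S+\nu P,\qquad |X|_\nu^2=S_\nu(X,X),\qquad \Upsilon=1+\frac\Phi\nu .
$$
Then $\nu|X|_P^2\le|X|_\nu^2\le\Upsilon\nu|X|_P^2$ and $|X|_\nu^2\le5\nu|X|_B^2$. By (13), $\Upsilon\lesssim1+\kappa^2\Theta$.

*Step 2: reduction to polynomial approximation.* Suppose $q$ is a real polynomial with $q(-\nu)=1$ and $\|q(T)\|_\nu\le1/5$. Then $p(\lambda)=\lambda(1-q(\lambda))/(\lambda+\nu)$ is a polynomial of the same degree, and $p(0)=0$.

Given $U\ne0$, let $Y$ solve $S_\nu(Y,\cdot)=S(U,\cdot)$, that is, $Y=(T+\nu)^{-1}TU$. Testing with $U$ gives $|U|_B\le2\sqrt{5\nu}\,|Y|_\nu$, so $\varepsilon|U|_B\le|Y|_\nu/5$. For $X=p(T)U=Y-q(T)Y$ we obtain
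$$
\langle U,X\rangle_B=S_\nu(Y,X)-\langle U,X\rangle_Z\ge\Big(1-\frac25-\frac6{25}\Big)|Y|_\nu^2>0 .
$$
It remains to construct $q$.

*Step 3: a resolvent bound.* Fix $\vartheta\in(0,\pi/4)$ such that $\gamma=\pi/(2\pi-2\vartheta)<\frac12+\eta$. Take $\kappa_\eta$ so small that $\varepsilon\le\vartheta/8$. Let $T_\nu=I+T/\nu$ and
$$
\mathcal A=\{\zeta\in\mathbb C:\ 1/4\le|\zeta|\le4\Upsilon,\ |\arg\zeta|\le\vartheta/2\}.
$$
For complex $X\neq0$, the numbers $S_\nu(X,\bar X)$ and $\nu P(X,\bar X)$ have arguments in $[-\varepsilon,\varepsilon]$, and the ratio of their real parts lies in $[1,\Upsilon]$.

Suppose $\zeta$ is not interior to $\mathcal A$. Then $S_\nu(X,\bar X)$ and $\zeta\nu P(X,\bar X)$ differ either by a factor of at least $2$ in modulus or by at least $\vartheta/4$ in argument. Hence
$$
c_\vartheta|X|_\nu^2\le\big|\nu P((T_\nu-\zeta)X,\bar X)\big|\le2\,|(T_\nu-\zeta)X|_\nu|X|_\nu .
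$$
So the spectrum of $T_\nu$ lies inside $\mathcal A$, and the resolvent is bounded by $2/c_\vartheta$ on $\partial\mathcal A$. Cauchy's formula gives $\|\tilde q(T_\nu)\|_\nu\le C_\vartheta\Upsilon\max_{\mathcal A}|\tilde q|$ for every polynomial $\tilde q$.

*Step 4: the polynomial.* We use the following result of [2]. If $\mathcal K\not\ni0$ is a convex compact set with exterior Green function $g_{\mathcal K}$, there is a polynomial $\tilde q$ of degree at most $m$ with $\tilde q(0)=1$ and $\max_{\mathcal K}|\tilde q|\le3e^{-mg_{\mathcal K}(0)}$.

Take $\mathcal K=\frac1{16}+4\Upsilon\mathcal K_0$, where $\mathcal K_0=\{|\zeta|\le1,\ |\arg\zeta|\le\vartheta\}$. This set contains $\mathcal A$. It is symmetric about the real axis, so $\tilde q$ may be taken real.

The function $g_{\mathcal K_0}$ is positive and harmonic on the part of the unit disc outside $\mathcal K_0$. The map $\zeta\mapsto(-\zeta)^\gamma$ takes this part onto the right half of the unit disc. Harnack's inequality in the disc with center $1/2$ and radius $1/2$ gives
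$$
g_{\mathcal K}(0)=g_{\mathcal K_0}\big(-1/(64\Upsilon)\big)\ge c_\vartheta\Upsilon^{-\gamma}.
$$
Thus $q(\lambda)=\tilde q(1+\lambda/\nu)$ meets the requirements of Step 2 once $m\ge C_\vartheta\Upsilon^\gamma(1+\log\Upsilon)$. This holds if $m\ge C_\eta(1+\kappa^2\Theta)^{1/2+\eta}$. ∎

### 5.2 Proof of the lower bound

We first place large eigenvalues of the potential block at prescribed points. We then show that the gating equation tilts the corresponding eigenvectors enough to cause stagnation.

At the state of Theorem 5.2, $f_1$ is constant and $f_2=0$. Write $u=(u_i,u_e)$ and $Vu=u_i-u_e$. The extension $\mathcal H$ acts separately on $u$ and on $w-bVu$, so
$$
S\big((u,w),(u',w')\big)=S_0(u,u')+S_M(w-bVu,\,w').\tag{14}
$$
Here $S_0$ is the symmetric Schur form of the two potentials, and $S_M$ is the Schur form of $(1+f_4)$ times the mass matrix. Denote their norms by $|\cdot|_0$ and $|\cdot|_M$.

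Let $E_0$ and $E_M$ be the averaging operators of these two symmetric problems for the chosen scaling. Their BDDC operators are $T_0=E_0E_0^*$ and $T_M=E_ME_M^*$, with adjoints taken with respect to $S_0$ and $S_M$. Lemma 5.1, applied with $f_3=0$ and $w=0$, holds for $E_0$.

The quantity $|w|_M^2$ is equivalent to $h^3$ times the sum of the squared nodal values. It follows that $\|E_M\|\lesssim1$, directly for the $\rho$-scaling and by the argument of Lemma 5.1 for the deluxe scaling. By (5) and (2),
$$
|bVu|_M\lesssim\varepsilon_*|u|_0,\qquad \varepsilon_*:=|b|\sqrt{h/d},\qquad \varepsilon_*^2\Psi\simeq\kappa_*^2\Theta .\tag{15}
$$

**Lemma 5.3.** *There are constants $C_2,c_2>0$ with the following property. Given finitely many points of $[C_2L^2,c_2\Psi]$ and a tolerance, there is a slab, with conductivities as in Theorem 5.2, such that $T_0$ has an eigenvalue within the tolerance of each point. On this slab,*
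$$
|E_0z|_0^2\lesssim L^2|z|_0^2+d\,\|VE_0z\|_\Gamma^2\qquad\text{for all }z.\tag{16}
$$

*Proof. Step 1: the conductivities.* Call a pair of cubes with the same first coordinates a *layer*. The edges $\mathcal E_n$ are the segments $x_1=nH$, $x_2=H$. Color the cubes as a checkerboard, and put
$$
(\alpha_j,\beta_j)=(s,\ell^2)\ \text{ on black cubes},\qquad(\alpha_j,\beta_j)=(\ell^2,s)\ \text{ on white cubes}.
$$
For the $\rho$-scaling, $s\in[\ell^2,2\ell^2]$ may vary from layer to layer, and (16) is (8).

For the deluxe scaling take $s=C_1HdL$ in all layers. Let $u$ be continuous, and let $\mathcal E$ border the face $\mathcal F$ between a black cube $\Omega_j$ and a white cube $\Omega_k$. On $\mathcal F$ we have $\mu_v=(\mu_i-u_i)+Vu+(u_e-\mu_e)$. Applying (6) to $u_i$ in $\Omega_j$ and to $u_e$ in $\Omega_k$ gives
$$
H^2\mu_v(\mathcal E)^2\lesssim\|Vu\|_{\mathcal F}^2+\frac{HL}s\big(|u|_{0,j}^2+|u|_{0,k}^2\big),\tag{17}
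$$
where $|\cdot|_{0,j}$ is the local part of $|\cdot|_0$. Insert (17), with $u=E_0z$, into (9). If the constant $C_1\ge1$ is large enough, the last term is absorbed and (16) follows.

*Step 2: a periodic problem.* The map $J(u_i,u_e)=(-u_e,-u_i)$ preserves $Vu$ and exchanges the roles of the two colors. Hence $J$ composed with the reflection in the plane $x_2=H$ preserves $S_0$ and the constraints, and commutes with $E_0$. Call its fixed vectors *even*.

On the restrictions of even vectors to a layer, the energy of that layer is positive definite. Indeed, zero energy and the edge constraint force $u_i=u_e$ to be one constant in both cubes, and evenness makes this constant zero.

Now consider the infinite slab with constant $s$. The operator $\mathcal S$ given by $J$ composed with translation by $H$ is a further symmetry. For $\xi\in[0,\pi]$, consider the complex even families $z$ that satisfy the edge constraints and $\mathcal Sz=e^{\mathrm i\xi}z$. Let $\lambda(s,\xi)$ be the maximum, over these families, of the energy per layer of $E_0z$ divided by that of $z$.

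Such families are parametrized by the dual values in one layer and the means on one edge. So $\lambda(s,\xi)$ is the largest eigenvalue of a definite Hermitian pencil of fixed size, and it is continuous in $(s,\xi)$. The estimates (8), (9) and (17) come from local inequalities, so they also hold per layer.

*Step 3: the range of $\lambda$.* We use logarithmic cutoffs, a standard tool for lower bounds in substructuring (cf. [3]). Let $r$ be the distance to the edges. For $h\le\delta\le H$ put
$$
\zeta_\delta=I_h\,\frac{\log_+\big(2\delta/(r+h)\big)}{\log(2\delta/h)} .
$$
This function equals $1$ on the edges and vanishes at the nodes with $r\ge2\delta$. A cube has $O((k+1)H/h)$ nodes with $kh\le r<(k+1)h$. Summing over $k$ gives, on each cube,
$$
|\zeta_\delta|_1^2\lesssim\frac H{1+\log(\delta/h)},\qquad \|\zeta_\delta\|^2\lesssim\frac{H\delta^2}{(1+\log(\delta/h))^2}.
$$

*$\rho$-scaling.* If $s=\ell^2$, all weights on a face or edge are equal, so $VE_0z$ is a nodewise mean of the $Vz^j$. Then (8), (5) and (2) give $\lambda(\ell^2,0)\lesssim L^2$.

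If $s=2\ell^2$, let $\varphi=1-\zeta_{H/8}$. Take $z=(\varphi,\varphi)$ on black cubes and $z=-(\varphi,\varphi)$ on white cubes. This family vanishes on the edges, is even and $\mathcal S$-invariant, and has energy $O(\ell^2H/L)$ per layer. On the faces $VE_0z=2\varphi/3$, so by (7) the energy of $E_0z$ is at least $cdH^2$. Thus $\lambda(2\ell^2,0)\gtrsim\Psi$.

*Deluxe scaling.* Evenness gives $\mu_e=-\mu_i$ on every edge, and then $\mu_i(\mathcal E_{n+1})=e^{\mathrm i\xi}\mu_i(\mathcal E_n)$. For $\xi=\pi$ this means $\mu_v(\mathcal E_n)=\mu_i(\mathcal E_n)-\mu_i(\mathcal E_{n+1})$. Both edges belong to one black cube, so by (6), $|\mu_v|^2$ is at most $CL/(sH)$ times the layer energy. Now (9) gives $\lambda(s,\pi)\lesssim L^2$.

For $\xi=0$, take $z=(\frac12,\frac12-\zeta_d)$ on black cubes and $z=(\zeta_d-\frac12,-\frac12)$ on white cubes. This family equals $(\frac12,-\frac12)$ on the edges, and it is even and $\mathcal S$-invariant. In each cube the potential with coefficient $s$ is constant and $Vz=\zeta_d$, so the energy per layer is $O(Hd^2/\Lambda)$. Since $\mu_v=1$, (17) and (7) show that $E_0z$ has energy at least $cdH^2$. Thus $\lambda(s,0)\gtrsim\Psi$.

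For either scaling, continuity shows that each prescribed point is a value $\lambda(s_k,\xi_k)$.

*Step 4: the finite slab.* Join blocks of $n$ layers, one for each prescribed point, with $s=s_k$ in block $k$. Let $z$ be a maximizer for $\lambda=\lambda(s_k,\xi_k)$. On the infinite slab it satisfies
$$
S_0(E_0z,E_0y)-\lambda S_0(z,y)=0\tag{18}
$$
for all finitely supported $y$ obeying the constraints. For odd $y$ this holds by symmetry. For even $y$ it is the Euler equation of the maximizer, tested with $\sum_le^{-\mathrm il\xi_k}\mathcal S^l\bar y$.

Restrict $z$ to block $k$, and set it to zero on all faces and edges within two layers of the ends of the block. The result is even, obeys the constraints, and has energy growing linearly in $n$.

For this truncated vector, the left side of (18) still vanishes for odd $y$. For even $y$ it involves only a bounded number of layers, with coefficients bounded independently of $n$. By the definiteness shown in Step 2, it is at most $C'|y|_0$, with $C'$ independent of $n$.

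The self-adjoint operator $E_0^*E_0$ therefore has an eigenvalue within $O(n^{-1/2})$ of $\lambda$. Its nonzero eigenvalues are those of $T_0$, so it suffices to take $n$ large. ∎

The next lemma turns non-orthogonal eigenvectors into exact stagnation.

**Lemma 5.4.** *Let $\mathcal T$ act on a finite-dimensional real space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $\mathcal W$ be an invariant subspace, with orthogonal projection $\Pi$. Let $X_1,\dots,X_m$ be eigenvectors with distinct eigenvalues $\lambda_k>C_0\ge1$, and put $X_t=\sum_kt_kX_k$. Assume that, for some $\theta\in(0,1]$ and for all $Y\in\mathcal W$, $t\in\mathbb R^m$ and polynomials $q$,*
$$
|q(\mathcal T)Y|\le C_0\max_{[0,C_0]}|q|\;|Y|,\qquad |X_t|\le C_0|t|,\qquad|\Pi X_t|\ge\theta|t| .
$$
*Let $\pi_1,\dots,\pi_m$ be the Lagrange basis polynomials for the nodes $\lambda_k$. There is $c_3>0$, depending only on $C_0$, such that if*
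$$
\sum_k\frac{|\pi_k(0)|}{\lambda_k}\le c_3\theta^2,
$$
*then some $U\ne0$ satisfies $\langle U,\mathcal T^kU\rangle=0$ for $k=1,\dots,m$.*

*Proof.* Fix $t_k=(|\pi_k(0)|/\lambda_k)^{1/2}>0$, so that $|t|\le\sqrt{c_3}\,\theta\le1$. We seek $U=Y+X_t$ with $Y$ in the closed unit ball of $\mathcal W$.

The polynomials $\lambda\pi_k(\lambda)$ span the same space as $\lambda,\dots,\lambda^m$, and $\mathcal T\pi_k(\mathcal T)X_t=\lambda_kt_kX_k$. The required equations are therefore
$$
\langle Y,X_k\rangle=F_k(Y):=-\langle X_t,X_k\rangle-\frac{\langle Y+X_t,\mathcal T\pi_k(\mathcal T)Y\rangle}{\lambda_kt_k},\qquad k=1,\dots,m .
$$
The vector $(\langle X_t,X_k\rangle)_k$ has norm at most $C_0^2|t|$. All zeros of $\pi_k$ exceed $C_0$, so $|\pi_k|\le|\pi_k(0)|$ on $[0,C_0]$. The second term of $F_k$ is thus at most $(1+C_0)C_0^2t_k$ in modulus. Hence $|F(Y)|\le\theta$ if $c_3$ is small.

The map $Y\mapsto(\langle Y,X_k\rangle)_k$ on $\mathcal W$ is the adjoint of $t\mapsto\Pi X_t$. It therefore has a linear right inverse $\mathcal I$ of norm at most $1/\theta$. By Brouwer's theorem, $\mathcal I\circ F$ has a fixed point $Y$ in the unit ball, and this $Y$ solves the equations.

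Finally, $U\ne0$, because $|\mathcal T^nY|=O(C_0^n)$ while $|\mathcal T^nX_t|$ grows like $(\max_k\lambda_k)^n$. ∎

*Proof of Theorem 5.2. Step 1: choice of the eigenvalues.* Put
$$
\lambda_-=C_4\max\{\varepsilon_*^{-2},L^2\},\qquad\lambda_+=c_2\Psi,
$$
where $C_4\ge C_2$ is a large constant. By (15), condition (11) with $c$ small enough gives $\varrho:=(\lambda_-/\lambda_+)^{1/2}\le1/(3m)$.

Take the $m$ extremal points of the Chebyshev polynomial of degree $m-1$ on $[\lambda_-,\lambda_+]$, or the single point $\lambda_+$ if $m=1$. For these nodes the numbers $\pi_k(0)$ alternate in sign. Interpolating the Chebyshev polynomial therefore gives
$$
\sum_k|\pi_k(0)|=\cosh\Big((m-1)\log\frac{1+\varrho}{1-\varrho}\Big)\le\cosh1<2 .
$$
By Lemma 5.3 and continuity, there is a slab on which $T_0$ has distinct eigenvalues $\lambda_1,\dots,\lambda_m\ge\lambda_-/2$ whose Lagrange polynomials satisfy
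$$
\sum_k|\pi_k(0)|/\lambda_k\le4/\lambda_-\le4\varepsilon_*^2/C_4 .\tag{19}
$$
Let $x_k$ be corresponding orthonormal eigenvectors, and let $x=\sum_kt_kx_k$. The vector $z=E_0^*T_0^{-1}x$ satisfies $E_0z=x$ and $|z|_0^2\le2|t|^2/\lambda_-$. For large $C_4$, the first term on the right of (16) is absorbed, which leaves $|t|^2\lesssim d\|Vx\|_\Gamma^2$. Together with (15), this gives
$$
|bVx|_M\simeq\varepsilon_*|t| .\tag{20}
$$

*Step 2: triangular forms.* Let $\langle\cdot,\cdot\rangle_\oplus$ be the inner product $S_0\oplus S_M$. Put $\mathcal V(u,w)=(V^*w,Vu)$, so that $\|b\mathcal V\|\lesssim\varepsilon_*\lesssim\kappa_0$.

For the $\rho$-scaling, $E_D=\operatorname{diag}(E_0,E_M)$. Solving (4) with the form (14) gives
$$
T=\begin{pmatrix}T_0&0\\ \mathcal C&T_M\end{pmatrix},\qquad \mathcal C=b\,(E_MVE_0^*-T_MV),\qquad
\langle\cdot,\cdot\rangle_B=\big\langle(I-\tfrac b2\mathcal V)\,\cdot,\cdot\big\rangle_\oplus .
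$$
In this case we set $\mathcal T=T$ and $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_B$.

For the deluxe scaling we use the variables $(u,\omega)$, with $\omega=w-bVu$. By (3) and (14), $E_D=\operatorname{diag}(E_0,E_M)$ in these variables. The form $S$ becomes $S_0(u,u')+S_M(\omega,\omega'+bVu')$. Solving (4) now gives
$$
T=\begin{pmatrix}T_0&\mathcal C^*\\0&T_M\end{pmatrix},\qquad \mathcal C=b\,(VT_0-E_MVE_0^*),\qquad
\langle\cdot,\cdot\rangle_B=\langle\mathcal B\,\cdot,\cdot\rangle_\oplus,\quad\mathcal B=I+\tfrac b2\mathcal V .
$$
In this case we let $\mathcal T$ be the adjoint of $T$ with respect to $\langle\cdot,\cdot\rangle_\oplus$, and set $\langle\cdot,\cdot\rangle=\langle\mathcal B^{-1}\cdot,\cdot\rangle_\oplus$. For $r_0=\mathcal B^{-1}U$ we then have $\langle r_0,T^kr_0\rangle_B=\langle U,\mathcal T^kU\rangle$.

In both cases it suffices to apply Lemma 5.4 to
$$
\mathcal T=\begin{pmatrix}T_0&0\\ \mathcal C&T_M\end{pmatrix},\qquad
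\langle\cdot,\cdot\rangle=\big\langle\big(I-\tfrac b2\mathcal V+O(\varepsilon_*^2)\big)\cdot,\cdot\big\rangle_\oplus .
$$

*Step 3: the hypotheses of Lemma 5.4.* Let $\mathcal W$ be the subspace with zero potentials. It is invariant, and $\mathcal T$ acts on it as $T_M$. This operator is bounded, and it is self-adjoint and nonnegative in a uniformly equivalent inner product. So the first hypothesis holds with a constant $C_0$, and $\lambda_k>C_0$ if $C_4$ is large.

The vectors $X_k=(x_k,(\lambda_k-T_M)^{-1}\mathcal Cx_k)$ are eigenvectors of $\mathcal T$. Expanding the resolvents gives
$$
X_t=(x,y),\qquad y=\sum_{n\ge0}T_M^n\,\mathcal C\,T_0^{-n-1}x .
$$
We have $|T_0^{-n}x|_0\le(2/\lambda_-)^n|t|$ and $|E_0^*T_0^{-n-1}x|_0\le(2/\lambda_-)^{n+1/2}|t|$. Using (15), we obtain
$$
|y|_M\lesssim\varepsilon_*\lambda_-^{-1/2}|t|\quad(\rho\text{-scaling}),\qquad
|y-bVx|_M\lesssim\varepsilon_*\lambda_-^{-1/2}|t|\quad(\text{deluxe scaling}).
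$$
In particular $|X_t|\lesssim|t|$. Testing with $Y=(0,Vx)\in\mathcal W$ gives
$$
\langle X_t,Y\rangle=\mp\frac b2|Vx|_M^2+O\Big(\big(\varepsilon_*\lambda_-^{-1/2}+\varepsilon_*^2\big)\,|t|\,|Vx|_M\Big),
$$
with the minus sign for the $\rho$-scaling and the plus sign for the deluxe scaling. By (20), the first term dominates if $C_4$ is large and $\kappa_0$ is small. Hence $|\Pi X_t|\ge\theta|t|$ with $\theta=c'\varepsilon_*$, where $c'$ does not depend on $C_4$.

Increasing $C_4$ once more, (19) gives the last hypothesis of Lemma 5.4. We obtain $r_0\ne0$ that is $B$-orthogonal to $Tr_0,\dots,T^mr_0$. The minimizing residual is then $r_m=r_0$, and every restart repeats the same cycle. ∎

**Remark 5.1.** The examples use conductivity jumps, which the framework of [8, Section 4.1] allows but its experiments do not contain. They do not conflict with the convergence observed there. For the Rogers–McCulloch model at rest, $\kappa_*=\tau\eta_2/v_p$. This is proportional to $\tau$, but it is very small for the parameter values of [8]. Theorem 5.2 thus limits what a general theory can assert, and it does not predict stagnation in those simulations.

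## 6 Conclusion

Under (A1)–(A3), the field-of-values estimate for the monolithic Bidomain BDDC solver holds for all conductivity jumps when $\kappa^2\Theta$ is small, and can fail when $\kappa^2\Theta$ is large. For the $\rho$-scaling this quantity is $\kappa^2hH(1+\log(H/h))/\ell^2$, so mesh refinement eventually restores the estimate. Beyond the threshold, GMRES itself can stagnate. The worst-case restart length is $(1+\kappa^2\Theta)^{1/2}$, up to the factor $1+\kappa L$ in the lower bound and, for small $\kappa$, an arbitrarily small loss in the exponent of the upper bound.

We have not estimated the length of the slab in Theorem 5.2. We have also not treated GMRES in the Euclidean norm or nonlinear gating equations.
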